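# The Exact Minimax Risk of Matrix Completion at High and Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of an $m_1\times m_2$ matrix with rank at most $r$ and entries bounded by $a$, from $n$ uniformly sampled entries with noise variance at most $\sigma^2$. Earlier work determines the minimax risk up to unspecified constants. We prove that it is asymptotic to $\sigma^2r(m_1+m_2)/n$ whenever $\sigma\ge a$, and to $a^2r\max(m_1,m_2)/(en)$ when $\sigma/a\to0$. In between, our bounds differ by a factor of at most two, and for very rectangular matrices with Gaussian noise we characterize the limit at every noise level. We assume no incoherence, signal strength, noise symmetry or higher moments, and the variance need not be known.

**Keywords:** Matrix completion, exact minimax risk, heavy tailed noise.

## 1. Introduction

Matrix completion asks for a low-rank matrix given noisy observations of a small fraction of its entries. For matrices with bounded entries, the classical upper and lower bounds [12, 14, 20] differed by a logarithm of the dimension. That factor was removed for Bernoulli sampling [13, 18], and by Liu and Weng [17] for three estimators under sampling with replacement. Liu and Weng close by asking how the minimax risk depends on the remaining parameters, including the entry bound and the noise level. We take up this question for the risk itself, leading constant included.

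### Problem setup

Let $\mathcal A(r,a)$ be the set of $m_1\times m_2$ matrices with rank at most $r$ and entries in $[-a,a]$. For an unknown $A_0\in\mathcal A(r,a)$, we observe i.i.d. pairs $(X_i,Y_i)$ with
$$Y_i=\langle X_i,A_0\rangle+\xi_i,\qquad i=1,\dots,n,$$
where $X_i$ is uniform on the matrices $e_je_k^T$. The risk of an estimator $\hat A$ is $\mathbb E\|\hat A-A_0\|_F^2/(m_1m_2)$.

### The parameter counting issue

A rank-$r$ matrix has about $r(m_1+m_2)$ parameters, which suggests the risk
$$\sigma^2r(m_1+m_2)/n.\tag{1.1}$$
This is the oracle benchmark of [1]. It is attained for incoherent, well-conditioned matrices whose signal is well above the noise [4], and its analogue is attained in Gaussian denoising [9].

The class $\mathcal A(r,a)$ contains two further kinds of matrices. Some have singular values near the detection threshold, where the model cannot be linearized. Others live on so few rows that a typical column is observed there only a bounded number of times. The second kind causes error even without noise [3, 18], and one matrix can have both features. To our knowledge, the exact asymptotic minimax risk over $\mathcal A(r,a)$ was not known at any noise level.

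### Our contribution

We consider the three noise models of [17].

- **Heavy tailed noise.** Formula (1.1) is exact on the whole range $\sigma\ge a$. At low noise it is replaced by $a^2r\max(m_1,m_2)/(en)$.
- **Known variance.** Gaussian noise of known variance is least favorable in both regimes. For very rectangular matrices, the limit at every $a/\sigma$ is the value of a one-column regression problem.
- **Unknown variance.** One estimator attains both exact constants without knowing the variance or the noise law.

Section 2 states the results, Section 3 proves them, and Section 4 lists what remains open.

## 2. Main Results

Write $M=\max(m_1,m_2)$, $m=\min(m_1,m_2)$ and $d=m_1+m_2$. We use $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $|\cdot|$ for the Euclidean norm. The bound $a>0$ is fixed, and limits are taken in the following regime.

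**Assumption 1.** $n/M\to\infty$, $\ n/(m_1m_2)\to0$, and $\log r=o(\log(n/M))$.

For fixed rank, this is the whole range in which consistent estimation is possible and most entries are unobserved. The aspect ratio is unrestricted.

### 2.1 Matrix completion with heavy tailed noise

**Assumption 2.** $\mathbb E[\xi_i\mid X_i]=0$ and $\mathbb E[\xi_i^2\mid X_i]\le\sigma^2$.

The noise law may vary from entry to entry. Let $R^*(\sigma)$ be the minimax risk over $\mathcal A(r,a)$ and all such laws.

**Theorem 2.1.** *Let Assumption 1 hold.*

***Part I.*** *For fixed $\sigma\ge a$,*
$$R^*(\sigma)=(1+o(1))\,\frac{\sigma^2r(m_1+m_2)}{n}.$$

***Part II.*** *If $\sigma=0$, or more generally $\sigma\to0$,*
$$R^*(\sigma)=(1+o(1))\,\frac{a^2rM}{en}.$$

***Part III.*** *For every fixed $\sigma\ge0$,*
$$(1-o(1))\max\Big\{\sigma^2d,\frac{a^2M}{e}\Big\}\le\frac nrR^*(\sigma)\le(1+o(1))\Big\{\sigma^2d+\Big(a^2-\frac{\sigma^4}{a^2}\Big)_+\frac Me\Big\}.$$

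For comparison, here is the bound of Liu and Weng in the uniform case.

**Theorem 2.2** ([17, Theorem 2.1, Part I]). *Let Assumption 2 hold with conditionally symmetric noise, and let $n\ge160\,m\log^4d$. A suitably tuned nuclear norm penalized Huber estimator $\hat A_H$ satisfies, with probability at least $1-2/d$,*
$$\frac{\|\hat A_H-A_0\|_F^2}{m_1m_2}\le C\max(a^2,\sigma^2)\frac{rM}{n}.$$

We compare the two statements.

1. The lower bound of [14], with which Theorem 2.2 is matched in [17], has the factor $\min(a^2,\sigma^2)$. Theorem 2.1 separates the two parameters. When $a\le\sigma$, the entry bound has no first-order effect.

2. Parameter counting is exact for $a\le\sigma$ and, by Part III, fails for $a>\sqrt{2e}\,\sigma$. The two sides of Part III differ asymptotically by a factor of at most two.

3. The relevant dimension changes from $m_1+m_2$ in Part I to $M$ in Part II. The entry bound prevents a unit of rank from being hard to observe along both rows and columns.

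4. Suppose that the sampling law is known and all its probabilities are at least $1/(\mu m_1m_2)$, with $\mu$ fixed. Rejection sampling leaves about $n/\mu$ uniform observations, so the upper bounds hold after multiplication by $\mu$. So do the lower bounds, for the law that puts its excess mass on one entry of a zero row.

5. Our estimator comes from the minimax theorem. Unlike $\hat A_H$, it is not shown to be computable in polynomial time.

### 2.2 Matrix completion with known variance

Let $R_G^*(\sigma)\le R^*(\sigma)$ be the minimax risk when the noise is known to be $N(0,\sigma^2)$.

A *one-column problem* consists of a finite set $\mathcal X$, weights $\nu_x>0$, and a subspace $\mathcal V\subset\mathbb R^{\mathcal X}$ of dimension at most $r$. The unknown is $f\in\mathcal V$ with $\|f\|_\infty\le a$. Independently for each $x$, we see a Poisson$(\nu_x)$ number of draws from $N(f(x),\sigma^2)$. The loss is $\sum_x\nu_x(\hat f(x)-f(x))^2$. Let $\Psi_r(a,\sigma)$ be the supremum of the minimax risks of these problems.

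**Theorem 2.3.** *Let Assumption 1 hold and fix $\sigma\ge0$.*

***Part I.***
$$R^*_G(\sigma)\ge(1-o(1))\,\frac rn\max\Big\{\sigma^2d,\frac{a^2M}e\Big\}.$$
*The bound given by the second term is uniform in $\sigma$.*

***Part II.*** *If $r$ is fixed, $\sigma>0$ and $m\log M=o(M)$, then*
$$\frac nM R_G^*(\sigma)\to\Psi_r(a,\sigma).$$

Thus Theorem 2.1 also holds for $R^*_G$. In both exact regimes, heavy tails and asymmetry cost nothing to first order.

### 2.3 Matrix completion with unknown variance of the noise

**Theorem 2.4.** *Let Assumption 1 hold and fix $\sigma_{\max}<\infty$. There is an estimator $\hat A$, depending on $r$, $a$ and $\sigma_{\max}$, such that*
$$\frac{\mathbb E\|\hat A-A_0\|_F^2}{m_1m_2}\le(1+o(1))\,\frac rn\Big\{\sigma^2d+\Big(a^2-\frac{\sigma^4}{a^2}\Big)_+\frac Me\Big\}\tag{2.1}$$
*uniformly over $\sigma\in[0,\sigma_{\max}]$, $A_0\in\mathcal A(r,a)$ and noise laws satisfying Assumption 2.*

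The square-root estimator studied in [12, 17] adapts to a sub-Gaussian noise level up to constants. Theorem 2.4 shows that adaptation is possible with the exact constants, under two moments.

## 3. Proofs

For the upper bound we control the Bayes risk of an arbitrary prior, in three stages.

1. *Side information.* Revealing $o(M)$ nats does not change the leading term. We use this to localize the factors of $A_0$ and to disclose their largest rows. The underlying lemma is a conditional form of the chain rule argument of Yang and Barron [22].

2. *Leaving out a column or a row.* We compare the posterior mean with a ridge regression on features learned from the other columns. Weak Gaussian perturbations and cavity arguments are standard for product priors [16]. Here the prior is arbitrary, so we derive two inequalities in place of fixed point equations. Their correction terms cancel when they are added.

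3. *A sharp regression bound.* The threshold $a=\sigma$ comes from a leave-one-out exchange of the kind used in [8, 19]. The constant $1/e$ comes from the matrix Laplace transform method [21].

Assume $m_1=m$ and $m_2=M$, and put
$$D=\frac nM,\qquad \ell=r\log D,\qquad L=D^{2/3},\qquad\varepsilon=\ell^{-9}.$$
Then $D\le m\le M$ and $\ell=D^{o(1)}$. Constants $C,c>0$ may depend on $a$, $\sigma_{\max}$ and the number $\delta$ fixed below. We write $\tilde O(x)$ for $O(\ell^Cx)$, and $\mathcal N$ for any quantity that is $O(MD^{-c})$. Both $\tilde O(1)\mathcal N$ and $\sqrt{M|\mathcal N|}$ are again of this form. All bounds are uniform in the prior.

### 3.1 Proof of Theorems 2.1 and 2.4

Theorem 2.1 follows from Theorem 2.4 and Part I of Theorem 2.3. We prove Theorem 2.4 from two lemmas.

Let the parameter $\theta$, which includes the matrix and the noise laws, have a finitely supported prior. Let $\mathcal D_k$ be the first $k$ observations. Write $\mathcal B(k)$ for the Bayes risk given $\mathcal D_k$, and $\mathcal B(k;Z)$ for the Bayes risk given $(\mathcal D_k,Z)$.

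**Lemma 3.1.** *Suppose $\mathbb E[Y^2\mid X,\theta]\le v^2$. Let $n_0\le n_1<n_2$, and let $Z$ be a function of $\theta$, $\mathcal D_{n_0}$ and independent randomness. Then*
$$\mathcal B(n_2)\le\mathcal B(n_1;Z)+\frac{4v^2\,\mathrm I(\theta;Z\mid\mathcal D_{n_0})}{n_2-n_1},$$
*where $\mathrm I$ denotes mutual information.*

*Proof.* Let $p_1,p_2$ be densities with second moments at most $v^2$. The squared difference of their means is at most
$$\int y^2(\sqrt{p_1}+\sqrt{p_2})^2\cdot\int(\sqrt{p_1}-\sqrt{p_2})^2\le4v^2\,\mathrm{KL}(p_1\|p_2).$$
Apply this to the laws of $Y_{k+1}$ given $(X_{k+1},\mathcal D_k,Z)$ and given $(X_{k+1},\mathcal D_k)$. Their means are the two posterior means of $A_0$, evaluated at a uniform entry. By Pythagoras,
$$\mathcal B(k)-\mathcal B(k;Z)\le4v^2\,\mathrm I\big(Z;(X_{k+1},Y_{k+1})\mid\mathcal D_k\big).$$
By the chain rule and data processing, these informations sum over $k\ge n_0$ to at most $\mathrm I(\theta;Z\mid\mathcal D_{n_0})$. Average over $n_1\le k<n_2$, and use that both risks decrease in $k$. ∎

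In Sections 3.1–3.3, let $p=(1-3/\ell)\,n/(mM)$. Consider a random matrix $\Theta=USV^T$, where $U\in\mathbb R^{m\times r}$, $V\in\mathbb R^{M\times r}$ and $\|U\|,\|V\|\le1$. Set $F=US$ and $G=VS$. The rows of $U,V,F,G$, written as column vectors, are $u_i,v_j,f_i,g_j$.

We call the prior *localized* if there are deterministic $S,F_0,G_0,\mathcal I,\mathcal J$ and a deterministic symmetric $W$ such that the following hold almost surely.

- **(L1)** $S$ is diagonal, $S\succeq\sqrt M I_r$, and $\|\Theta\|_\infty\le b\sqrt p$ for a constant $b$.
- **(L2)** $\|F-F_0\|_F^2+\|G-G_0\|_F^2\le C\ell^6M$, and $\|(F-F_0)^T(F-F_0)-W\|_F\le M/D$.
- **(L3)** $\mathcal I$ is a set of $\lceil m/L\rceil$ rows and $\mathcal J$ is a set of $\lceil M/L\rceil$ columns. Each $f_i$ with $i\in\mathcal I$ lies in a deterministic cube of side $\sqrt{M/m}$. Each $g_j$ with $j\in\mathcal J$ lies in one of side $1$.
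- **(L4)** For $i\notin\mathcal I$, $M|u_i|^2+|f_i-f_{0,i}|^2=\tilde O(ML/m)$. For $j\notin\mathcal J$, $M|v_j|^2+|g_j-g_{0,j}|^2=\tilde O(L)$.

Rows in $\mathcal I$ and columns in $\mathcal J$ are called *spiky*, and the others *flat*.

**Lemma 3.2.** *Take a finitely supported localized prior. Suppose that each $\Theta_{ij}/\sqrt p$ is observed an independent Poisson$(p)$ number of times. Given the parameter, let the noises be independent and centered, with variance at most $1$. Suppose also that $\sqrt{2\varepsilon}\,(F,G)$ is observed in standard Gaussian noise. Then the posterior mean $\hat\Theta$ satisfies*
$$\mathbb E\|\hat\Theta-\Theta\|_F^2\le r(m+M)+\kappa rM+\mathcal N,\qquad\kappa=\frac{(b^2-b^{-2})_+}{e}.$$

**Proof of Theorem 2.4.**

*Step 1: reduction to a Bayes problem.* Fix $\delta\in(0,1)$. Round each $Y_i$ at random to an adjacent point of $\delta\mathbb Z$, preserving its mean. The noise variance is then at most $\bar\sigma^2$, where $\bar\sigma=\delta(\lceil\sigma/\delta\rceil+1)$ takes a bounded number of values. We include $\sigma$ in $\theta$.

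Let $\beta(\sigma)$ be the right side of (2.1) without the factor $1+o(1)$. The sample space is now countable. Estimators with values in $[-a,a]^{m\times M}$ therefore form a compact convex set in the product topology, on which each risk is convex and continuous. By the minimax theorem [7], there is an estimator with risk at most $\beta(\bar\sigma)+o(rM/n)$ at every $\theta$, provided that
$$\mathcal B(n)\le\mathbb E\beta(\bar\sigma)+o(rM/n)\tag{3.1}$$
uniformly over finitely supported priors.

We have $\beta(\sigma)\ge a^2rM/(en)$ and $|\beta(\bar\sigma)-\beta(\sigma)|\le C'\delta rM/n$, with $C'$ independent of $\delta$. So (3.1) implies the theorem on letting $\delta\to0$ slowly.

*Step 2: a pilot estimate.* By [2, Lemma 3.1], the matrices of rank at most $r$ and unit Frobenius norm have an $\eta$-net of size at most $(9/\eta)^{(d+1)r}$. Hence $\mathcal A(r,a)$ has a net of matrices of rank at most $r$, with squared Frobenius radius $mM/D$ and log-cardinality at most $C\ell M$.

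Let $n_0=\lceil n/\ell\rceil$. Apply Lemma 3.1 with indices $(0,0,n_0)$ and with $Z$ the net point nearest to $A_0$. This gives $\mathcal B(n_0)\le C\ell^2M/n$. Let $\tilde A$ be a best rank-$r$ approximation of $\mathbb E[A_0\mid\mathcal D_{n_0}]$. Then $p\,\mathbb E\|\tilde A-A_0\|_F^2\le C\ell^2M$.

Reveal whether $p\|\tilde A-A_0\|_F^2>\ell^6M$, an event of probability at most $C\ell^{-4}$. If it occurs, reveal the nearest net point and use it as $\tilde A$. Also reveal $\bar\sigma$. The entropy revealed is at most $CM\ell^{-3}$.

*Step 3: localization.* Put $\Theta=\sqrt p\,A_0/\bar\sigma$, $\Theta_0=\sqrt p\,\tilde A/\bar\sigma$ and $b=a/\bar\sigma$. Take a singular value decomposition $\Theta=US_*V_*^T$ with $r$ orthonormal columns. Round each singular value up to a positive integer multiple of $\sqrt M$ to obtain $S$, and set $V=V_*S_*S^{-1}$. Then (L1) holds, and
$$F=\Theta V_*+U(S-S_*),\qquad G=\Theta^TU.$$

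Thus $F$ and $G$ are within $C\ell^3\sqrt M$ of $\Theta_0V_*$ and $\Theta_0^TU$ in Frobenius norm. These two matrices have norm $\tilde O(\sqrt{MD})$ and lie in spaces of dimension at most $r^2$ determined by $\Theta_0$. Round them to precision $\sqrt M$ to get $F_0$ and $G_0$. Round $(F-F_0)^T(F-F_0)$ to get $W$. Revealing $S,F_0,G_0,W$ costs $\tilde O(1)$ nats and gives (L2).

Let $\mathcal I$ and $\mathcal J$ index the largest values of the quantities in (L4). Those quantities sum to $\tilde O(M)$, so (L4) holds. Reveal $\mathcal I$, $\mathcal J$ and the grid cubes in (L3). A ball of radius $R$ in $\mathbb R^k$ meets at most $(C+CR/(h\sqrt k))^k$ grid cubes of side $h$. In both cases $R/(h\sqrt k)=\tilde O(\sqrt{DL})$, so the cost, including the index sets, is $\tilde O(M/L)$.

Finally, reveal the Gaussian observation of Lemma 3.2. Given everything above, it carries information at most
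$$\varepsilon\,\mathbb E\big(\|F-F_0\|_F^2+\|G-G_0\|_F^2\big)\le CM\ell^{-3}.$$

*Step 4: conclusion.* Let $Z$ be all that was revealed. Lemma 3.1 gives
$$\mathcal B(n)\le\mathcal B(n-n_0;Z)+C\ell^{-2}M/n.$$
Given $\mathcal D_{n_0}$ and the discrete part of $Z$, the law of the parameter is localized, and $n-2n_0$ fresh observations remain. They supply a Poisson$(pmM)$ sample except with probability $O(\ell^2/n)$. The loss is bounded, so this exception costs $o(M/n)$. Apply Lemma 3.2 to the observations divided by $\bar\sigma$, and multiply its bound by $\bar\sigma^2/(pmM)$. This gives (3.1). ∎

### 3.2 Proof of the bound for localized priors

**Proof of Lemma 3.2.**

*Step 1: a stable posterior.* Discarding data can only increase the Bayes risk. Let $\tau=D^{-1/6}$, $s\in[\varepsilon,2\varepsilon]$ and $q\in[1-\tau,1]$. Declare each flat row and column *active* independently with probability $q$. Spiky rows and columns are always active. Let $\mathcal R$ and $\mathcal C$ be the sets of active flat rows and columns.

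Let $\mathcal F$ be generated by $\mathcal R$, $\mathcal C$, the observations whose row and column are both active, and the vectors
$$sf_i+\sqrt s\,N_i\quad(i\in\mathcal R),\qquad sg_j+\sqrt s\,N_j'\quad(j\in\mathcal C).$$
Here $N_i,N_j'$ are independent standard Gaussian vectors. These data can be simulated from the Gaussian observation in the lemma.

From now on a hat denotes the conditional mean given $\mathcal F$, and a tilde the error, as in $\tilde F=F-\hat F$. The norm bounds on $U,V,F-F_0,G-G_0$, and the constraints (L3) and (L4), pass to conditional means by convexity.

For $j\in\mathcal C$, form $\mathcal F^j$ by deleting the observations and the Gaussian vector of column $j$. A superscript $j$ means that $\mathcal F^j$ replaces $\mathcal F$. Put
$$\Delta_j^2=\|\hat F-\hat F^j\|_F^2+\|\hat G-\hat G^j\|_F^2,$$
and define $\Delta_i'$ for $i\in\mathcal R$ in the same way.

Let $\Xi$ be the conditional covariance matrix of all entries of $(F,G)$. Let $\Pi$ project onto the coordinates belonging to $\mathcal R$ and $\mathcal C$. The function $\varphi(s,q)=\mathbb E\operatorname{tr}\Xi$ is nonnegative and $\tilde O(M)$, and
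$$-\partial_s\varphi=\mathbb E\|\Xi\Pi\|_F^2,\qquad-q\,\partial_q\varphi=\mathbb E\Big[\sum_{j\in\mathcal C}\Delta_j^2+\sum_{i\in\mathcal R}\Delta_i'^2\Big].$$
The first identity is the standard derivative of the mean squared error in a Gaussian channel. Using it to make a covariance small is an idea from [5, 6]. The second follows by differentiating in each activation probability and applying Pythagoras.

Averaging over the rectangle of pairs $(s,q)$, we can fix a pair for which
$$\mathbb E\|\Xi\Pi\|_F^2=\tilde O(M),\qquad\mathbb E\Big[\sum_{j\in\mathcal C}\Delta_j^2+\sum_{i\in\mathcal R}\Delta_i'^2\Big]=\tilde O(MD^{1/6}).\tag{3.2}$$

Activation is $\mathcal F$-measurable and independent of the parameter. Hence the inactive rows contribute at most $\tau\,\mathbb E\|F-F_0\|_F^2$ to $\mathbb E\|\tilde F\|_F^2$, and at most $\tau r$ to $\mathbb E\|\hat U\|_F^2$. The spiky rows contribute at most $2rM/L$ to $\|\tilde F\|_F^2$. So
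$$\mathbb E\sum_{i\notin\mathcal R}|\tilde f_i|^2=\mathcal N,\qquad M\,\mathbb E\sum_{i\text{ inactive}}|\hat u_i|^2=\mathcal N.\tag{3.3}$$

A unit linear functional of the coordinates in $\mathcal R$ has conditional variance at most $\|\Xi\Pi\|_F$. Thus every $\mathcal F$-measurable $m\times r$ matrix $J$ with $\|J\|_F=\tilde O(1)$ satisfies
$$\mathbb E\|J^T\tilde F\|_F^2=\mathcal N.\tag{3.4}$$
Statements (3.3) and (3.4) also hold for columns.

Define $\Omega=W-(\hat F-F_0)^T(\hat F-F_0)$. Expand $F-F_0=(\hat F-F_0)+\tilde F$ in (L2), and use (3.4) with $J=(\hat F-F_0)/\sqrt M$. This gives
$$\mathbb E\|\tilde F^T\tilde F-\Omega\|_F=\mathcal N.\tag{3.5}$$

*Step 2: decomposition of the risk.* Define the $r\times r$ matrices
$$P_0=\sum_{i\in\mathcal I}\hat u_i\hat u_i^T,\qquad P=sI_r+\sum_{i\in\mathcal R}\hat u_i\hat u_i^T,$$
$$Q_0=\sum_{j\in\mathcal J}\hat v_j\hat v_j^T,\qquad Q=sI_r+\sum_{j\in\mathcal C}\hat v_j\hat v_j^T,$$
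$$B=S^{-1}\Omega S^{-1},\qquad B'=QSBP^{-1}S^{-1}=Q\Omega S^{-1}P^{-1}S^{-1}.$$
Recall that $\|S^{-1}\|\le M^{-1/2}$ and $s\ge\varepsilon$. It follows that the matrices
$$P_0,\ \ Q_0,\ \ P^{\pm1},\ \ Q^{\pm1},\ \ B,\ \ B',\ \ BS/\sqrt M,\ \ B'S/\sqrt M\tag{3.6}$$
have norm $\tilde O(1)$ and are $\tilde O(M^{-1/2})$-Lipschitz functions of $(\hat F,\hat G)$.

We estimate $\Theta$ by $\hat US\hat V^T$. The error is
$$\Theta-\hat US\hat V^T=\hat U\tilde G^T+\tilde F\hat V^T+\tilde U\tilde G^T,$$
and the last term also equals $\tilde F\tilde V^T$. The inner product of any two of the three terms is
$$\tilde O(\sqrt M)\big(\|\hat U^T\tilde F\|_F+\|\hat V^T\tilde G\|_F\big),$$
so its expectation is $\mathcal N$ by (3.4). Put
$$E_1=\mathbb E\sum_{j\in\mathcal C}\tilde g_j^T(P_0+P)\tilde g_j,\qquad E_2=\mathbb E\sum_{i\in\mathcal R}\tilde f_i^T(Q_0+Q)\tilde f_i,\qquad E_3=\mathbb E\|\tilde U\tilde G^T\|_F^2.$$
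By (3.3) and (3.5),
$$\mathbb E\|\Theta-\hat US\hat V^T\|_F^2\le E_1+E_2+E_3+\mathcal N,\qquad E_3=\mathbb E\sum_{j\in\mathcal C}\tilde g_j^TB\tilde g_j+\mathcal N.\tag{3.7}$$

*Step 3: spiky rows and columns share the rank.* Multiply the matrices of cube centers in (L3) by $S^{-1}$ to get deterministic matrices $U^\circ$ and $V^\circ$. They are within $\sqrt{2r/L}$ of the submatrices $U_{\mathcal I}$ and $V_{\mathcal J}$, and of all their conditional means. Let $k$ and $k'$ count the singular values of $U^\circ$ and $V^\circ$ above $\eta=D^{-1/13}$. We claim that
$$k+k'\le r.\tag{3.8}$$

Otherwise, by counting dimensions, there is $w\ne0$ in the top $k'$-dimensional right singular space of $V_{\mathcal J}$ such that $Sw$ lies in the top $k$-dimensional right singular space of $U_{\mathcal I}$. The corresponding singular values are at least $\eta/2$, so
$$\|U_{\mathcal I}SV_{\mathcal J}^T\|\ge\eta^2\sqrt M/4.$$
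But this matrix is a submatrix of $\Theta$. By (L1), its norm is at most $b\sqrt{p|\mathcal I||\mathcal J|}\le2b\sqrt M D^{-1/6}$. Since $2/13<1/6$, this is a contradiction for large $D$.

*Step 4: adding the two sides.* The following lemma is proved in Section 3.3.

**Lemma 3.3.**
$$\mathbb E\sum_{j\in\mathcal C}\Big[\tilde g_j^T(P_0+P+2B)\tilde g_j-|P^{-1/2}B\hat g_j|^2\Big]\le M(r+\kappa k)+\mathcal N,$$
$$\mathbb E\sum_{i\in\mathcal R}\Big[\tilde f_i^T(Q_0+Q+2B')\tilde f_i-|Q^{-1/2}B'\hat f_i|^2\Big]\le m(r+\kappa k')+\mathcal N.$$

Let $\alpha=\operatorname{tr}(P^{-1}BSQSB)$. Since $\hat g_j=S\hat v_j$ and $\hat f_i=S\hat u_i$, the definitions give
$$\sum_{j\in\mathcal C}|P^{-1/2}B\hat g_j|^2\le\alpha,\qquad\sum_{i\in\mathcal R}|Q^{-1/2}B'\hat f_i|^2\le\alpha,\qquad\operatorname{tr}(B'\Omega)=\alpha.$$
By the last identity, (3.3) and (3.5), we have $\mathbb E\sum_{i\in\mathcal R}\tilde f_i^TB'\tilde f_i=\mathbb E\alpha+\mathcal N$. Lemma 3.3 therefore yields
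$$E_1+2E_3-\mathbb E\alpha\le M(r+\kappa k)+\mathcal N,\qquad E_2+\mathbb E\alpha\le m(r+\kappa k')+\mathcal N.$$
Add these inequalities, and use $E_3\ge0$, (3.7) and (3.8). ∎

### 3.3 Proof of the column and row inequalities

We need the following bound, proved in Section 3.5. Eigenvalues $\lambda_l$ are listed in decreasing order.

**Lemma 3.4.** *Let $K$ and $\Gamma$ be positive definite $r\times r$ matrices, and let $\rho\ge1$. Let $\nu$ be a finite measure on $\{x:x^TKx\le\rho\}$, and put $\Sigma=\int xx^Td\nu$. Let $H$ be the sum of $xx^T$ over a Poisson process with intensity $\nu$. Put $T=\Gamma+H$ and $\Lambda=(K^{-1}+T)^{-1}$. Then, for $0\le k\le r$,*
$$\mathbb E\operatorname{tr}(\Sigma\Lambda)+\mathbb E\operatorname{tr}(\Gamma T^{-1})\le r+\frac ke\Big(\rho-\frac1\rho\Big)+\rho\,\|\Gamma^{-1}\|\sum_{l>k}\lambda_l(\Sigma).$$

**Proof of Lemma 3.3.** Fix $j\in\mathcal C$. Put $x_i=\hat u_i^j/\sqrt p$ and $\omega_j=|\tilde g_j|^2+M|\hat v_j|^2$. Conditions (L3) and (L4) give
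$$\begin{gathered}|v_j|^2=\tilde O(D^{-1/3}),\qquad\omega_j=\tilde O(MD^{-1/3}),\qquad|x_i|^2=\tilde O(D^{-1/3})\quad(i\in\mathcal R),\\ |\tilde f_i^j|^2/p=\tilde O(M/D),\qquad|\tilde f_i^j|^2|v_j|^2/p=\tilde O(D^{-1/3})\quad(i\in\mathcal I).\end{gathered}\tag{3.9}$$
The same bounds hold with rows and columns exchanged. We will not use the symmetry of $B$, so it suffices to prove the first inequality.

*Step 1: replacing the weights.* By (3.6), replacing $(P_0,P,B)$ by $(P_0^j,P^j,B^j)$ changes the $j$th summand by $\tilde O(\omega_j\Delta_j/\sqrt M)$. Since $\sum_j\omega_j=\tilde O(M)$, (3.9) gives $\sum_{j\in\mathcal C}\omega_j^2=\tilde O(M^2D^{-1/3})$. By Cauchy–Schwarz and (3.2), the expected total change is $\tilde O(MD^{-1/12})=\mathcal N$.

We make this replacement and omit the superscript on these three matrices. They are now $\mathcal F^j$-measurable.

*Step 2: comparison with ridge regression.* Write $\mathbb E_j$ for expectation given $\mathcal F^j$. Put
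$$K=\mathbb E_j[g_jg_j^T],\qquad\Upsilon=P_0+(P+B)^TP^{-1}(P+B)\succeq0.$$
Since $\mathbb E_j[\hat g_j\hat g_j^T]=K-\mathbb E_j[\tilde g_j\tilde g_j^T]$, the conditional mean of the $j$th summand is
$$\mathbb E_j[\tilde g_j^T\Upsilon\tilde g_j]-\operatorname{tr}(B^TP^{-1}BK).\tag{3.10}$$
This can only increase if $\hat g_j$ is replaced by another $\mathcal F$-measurable estimator of $g_j$.

Let $\sum'$ run over the observations $(i,y)$ in column $j$ from active rows. Define
$$T=sI_r+{\sum}'x_ix_i^T,\qquad\Lambda=(K^{-1}+T)^{-1},\qquad\check g=\Lambda\Big(sg_j+\sqrt sN_j'+{\sum}'x_iy\Big).$$
If $K$ is singular, read $\Lambda=K(I_r+TK)^{-1}$. The bounds below extend to this case by continuity.

An observation in row $i$ has mean $x_i^Tg_j+v_j^T\tilde f_i^j/\sqrt p$. Hence
$$\check g-g_j=(\Lambda T-I_r)g_j+\Lambda\zeta+\Lambda z_j,\qquad z_j={\sum}'x_i\,v_j^T\tilde f_i^j/\sqrt p,$$
where $\zeta$ collects the noise terms. Given the parameter, $\mathcal F^j$ and the sampled rows, $\zeta$ is centered with covariance at most $T$. The sampled rows are independent of $g_j$ given $\mathcal F^j$. So, given those rows and $\mathcal F^j$, the sum of the first two terms has second moment at most
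$$\Lambda K^{-1}\Lambda+\Lambda T\Lambda=\Lambda.$$
Both $\|\Lambda\|$ and $\|\Upsilon\|$ are $\tilde O(1)$. Therefore (3.10) is at most
$$\mathbb E_j\operatorname{tr}(\Upsilon\Lambda)-\operatorname{tr}(B^TP^{-1}BK)+\tilde O(1)\Big(\sqrt{\mathbb E_j|z_j|^2}+\mathbb E_j|z_j|^2\Big).\tag{3.11}$$

*Step 3: the remainder.* Given the parameter and $\mathcal F^j$, the vector $z_j$ is a Poisson sum. Its mean is $\sum_{i\text{ active}}\hat u_i^j(\tilde f_i^j)^Tv_j$. The matrix acting on $v_j$ differs by $\tilde O(\Delta_j)$ from $\sum_{i\text{ active}}\hat u_i\tilde f_i^T$. By $\|V\|\le1$, (3.4), (3.9) and (3.2), the squared means have expected sum at most
$$\mathcal N+\tilde O(D^{-1/3})\,\mathbb E\sum_{j\in\mathcal C}\Delta_j^2=\mathcal N.$$

The trace of the covariance of $z_j$ is $\sum_{i\text{ active}}|x_i|^2(v_j^T\tilde f_i^j)^2$. Summed over $j$, the flat rows contribute at most
$$\tilde O(D^{-1/3})\sum_{j\in\mathcal C}|\tilde F^jv_j|^2\le\tilde O(D^{-1/3})\Big(\|\tilde F\|_F^2+\sum_{j\in\mathcal C}\Delta_j^2|v_j|^2\Big).$$
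The spiky rows contribute at most $\tilde O(M/D)\sum_j\|\hat U^j\|_F^2|v_j|^2=\tilde O(M/D)$. Thus $\mathbb E\sum_j|z_j|^2=\mathcal N$, and the remainders in (3.11) have expected sum $\mathcal N$.

*Step 4: the main term.* Completing a square gives
$$2\operatorname{tr}(B\Lambda)-\operatorname{tr}\big(B^TP^{-1}B(K-\Lambda)\big)\le\operatorname{tr}\big(P\Lambda(K-\Lambda)^{-1}\Lambda\big).$$
Also $\Lambda+\Lambda(K-\Lambda)^{-1}\Lambda=(\Lambda^{-1}-K^{-1})^{-1}=T^{-1}$. Hence
$$\operatorname{tr}(\Upsilon\Lambda)-\operatorname{tr}(B^TP^{-1}BK)\le\operatorname{tr}(P_0\Lambda)+\operatorname{tr}(PT^{-1}).\tag{3.12}$$

Write $T=\Gamma+H$, where $H$ is the contribution of the spiky rows. Mecke's formula [15, Chapter 4] states that a Poisson process $\mathcal P$ with intensity $\nu$ satisfies, for $\psi\ge0$,
$$\int\mathbb E\,\psi(x,\mathcal P)\,d\nu(x)=\mathbb E\sum_{x\in\mathcal P}\psi(x,\mathcal P-\delta_x).$$
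For an observed $x$, the Sherman–Morrison identity gives
$$x^T(T-xx^T)^{-1}x\le(1+|x|^2/s)\,x^TT^{-1}x.$$
Applying both facts to the flat rows, we obtain
$$\mathbb E_j\operatorname{tr}(PT^{-1})\le\mathbb E_j\operatorname{tr}(\Gamma T^{-1})+\tilde O(D^{-1/3}).$$

For $i\in\mathcal I$, (L1) and (3.9) give $|x_i^Tg_j|\le b+\tilde O(D^{-1/6})$. We may therefore apply Lemma 3.4 conditionally on $\Gamma$, with $\Sigma=P_0$ and $\rho=\max(1,b^2)+\tilde O(D^{-1/6})$. By the definition of $k$, $\sum_{l>k}\lambda_l(P_0)\le4r\eta^2$. Also $\|\Gamma^{-1}\|\le1/\varepsilon$. So the conditional mean of (3.12) is at most $r+\kappa k+O(D^{-c})$. Summing over $j$ finishes the proof. ∎

### 3.4 Proof of Theorem 2.3

In this section $p=n/(mM)$. We may assume that estimators have entries in $[-a,a]$.

**Part I, the term $a^2M/e$.** We use a block prior, in the spirit of [3, 18]. Choose $r$ disjoint groups of $h=\lfloor1/p\rfloor$ rows, which is possible because $r\le D$. Give each pair (group, column) an independent uniform value in $\{-a,a\}$, shared by its $h$ entries. Set the other rows to zero.

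This matrix lies in $\mathcal A(r,a)$. A given pair is never sampled with probability $(1-h/(mM))^n\to e^{-1}$, and its posterior variance is then $a^2$. Whatever the noise level, the Bayes risk is at least
$$(1-o(1))\frac{a^2rh}{em}=(1-o(1))\frac{a^2rM}{en}.$$

**Part I, the term $\sigma^2d$.** Let $\sigma>0$. We use the van Trees method [11]. Let the columns of $U_0\in\mathbb R^{m\times r}$ be $\sqrt{a/2}$ times the indicators of disjoint sets of size $\lfloor m/r\rfloor$, and define $V_0\in\mathbb R^{M\times r}$ likewise. Then $U_0^TU_0=\gamma_1I_r$ and $V_0^TV_0=\gamma_2I_r$, with $\gamma_1\asymp m/r$ and $\gamma_2\asymp M/r$.

Obtain $U$ and $V$ by adding to each entry an independent variable with density $h^{-1}\cos^2(\pi t/2h)$ on $[-h,h]$, where now $h=D^{-1/4}$. This density has Fisher information $\pi^2/h^2$. Since $rh\to0$, the matrix $A_0=UV^T$ lies in $\mathcal A(r,a)$. Moreover $\|U-U_0\|=o(\sqrt{\gamma_1})$ and $\|V-V_0\|=o(\sqrt{\gamma_2})$.

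Let $\nabla_U$ and $\nabla_V$ be the gradients of the joint log-density of the factors and the data. Put
$$\mathcal T=\nabla_UV_0^T/\gamma_2+U_0\nabla_V^T/\gamma_1.$$
Integration by parts, with $\mathbb EU=U_0$ and $\mathbb EV=V_0$, gives $\mathbb E\langle\hat A-A_0,\mathcal T\rangle=r(m+M)$.

The likelihood part of $\mathcal T$ is $\sigma^{-2}(NR_2+R_1N)$, where
$$N=\sum_i\xi_iX_i,\qquad R_1=U_0U^T/\gamma_1,\qquad R_2=VV_0^T/\gamma_2.$$
The entries of $N$ are uncorrelated with variance $p\sigma^2$. The matrices $R_1,R_2$ have rank at most $r$ and norm $1+o(1)$. So this part has mean squared norm
$$\frac p{\sigma^2}\,\mathbb E\big[M\|R_1\|_F^2+m\|R_2\|_F^2+2\operatorname{tr}R_1\operatorname{tr}R_2\big]\le(1+o(1))\frac{prd}{\sigma^2}.$$
The prior part is uncorrelated with it and has mean squared norm $\pi^2h^{-2}(mr/\gamma_2+Mr/\gamma_1)=o(prM)$. Cauchy–Schwarz now gives $\mathbb E\|\hat A-A_0\|_F^2\ge(1-o(1))\,\sigma^2rd/p$, as required.

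**Part II.** Fix a small $\delta>0$. A Poisson sample of mean size $(1+\delta)n$ has at least $n$ points except with probability $O(1/n)$. One of mean size $(1-2\delta)n$ has at most $(1-\delta)n$ points, with the same exceptional probability. These exceptions change risks by $o(M/n)$. In these compact Gaussian models, the minimax risk is the supremum of the Bayes risks of finitely supported priors.

For the lower bound, fix a one-column problem and such a prior. Put $p'=(1+\delta)p$. Represent each $x\in\mathcal X$ by $\lfloor\nu_x/p'\rfloor$ rows, set the other rows to zero, and draw the columns independently from the prior. Under Poisson$(p')$ sampling the columns are independent, and each is no more informative than the one-column problem. Since $p\to0$, the Bayes risk is at least $(1-o(1))M/((1+\delta)n)$ times the one-column Bayes risk. Take suprema and let $\delta\to0$.

For the upper bound, take an $M^{-5}$-net, in spectral norm, of the rank-$r$ orthogonal projections on $\mathbb R^m$. Its log-cardinality is $O(rm\log M)=o(M)$. Projecting $A_0$ by a suitable element of the net and dividing by $1+M^{-4}$ keeps it in $\mathcal A(r,a)$ and moves each entry by $O(M^{-4})$. The law of the data moves by $O(M^{-3})$ in total variation. We may therefore assume that the columns lie in a subspace from the net.

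Reveal this subspace. By Lemma 3.1, the cost is $\delta n$ observations and $o(M/n)$ in risk. Under Poisson sampling each column is now a one-column problem with $\nu_x=(1-2\delta)p$. Hence the risk is at most $M\Psi_r(a,\sigma)/((1-2\delta)n)+o(M/n)$. Let $\delta\to0$. ∎

### 3.5 A sharp bound for Poisson regression

**Proof of Lemma 3.4.** Change coordinates so that $K^{-1}+\Gamma=I_r$. The left side is unchanged, and each eigenvalue of $\Sigma$ is multiplied by at most the original $\|\Gamma^{-1}\|$. In the new coordinates,
$$\Lambda=(I_r+H)^{-1},\qquad xx^T\preceq\rho K^{-1}=\rho(I_r-\Gamma).$$
In particular, $|x|^2\le\rho$ and $\rho I_r-xx^T\succeq\Gamma$. We split
$$\Lambda=(\rho I_r+H)^{-1}+\int_0^\infty(e^{-t}-e^{-\rho t})\,e^{-tH}\,dt.\tag{3.13}$$

*1. The resolvent.* By Mecke's formula,
$$\begin{aligned}\mathbb E\operatorname{tr}\big(\Sigma(\rho I_r+H)^{-1}\big)&=\mathbb E\sum_xx^T(\rho I_r-xx^T+H)^{-1}x\\&\le\mathbb E\operatorname{tr}(HT^{-1})=r-\mathbb E\operatorname{tr}(\Gamma T^{-1}).\end{aligned}\tag{3.14}$$

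*2. The exponential.* Let $h(t)=(1-e^{-\rho t})/\rho$. Since $|x|^2\le\rho$, we have $e^{-txx^T}\preceq I_r-h(t)xx^T$. For a fixed symmetric $B$ and a random symmetric $X$, Lieb's theorem gives [21, Corollary 3.3]
$$\mathbb E\operatorname{tr}e^{B+X}\le\operatorname{tr}\exp(B+\log\mathbb Ee^X).$$
Apply this successively to $N$ independent terms, each equal to $-txx^T$ with probability $\nu(dx)/N$ and to zero otherwise. For each term, $\log\mathbb Ee^X\preceq-h(t)\Sigma/N$. Letting $N\to\infty$,
$$\mathbb E\operatorname{tr}e^{B-tH}\le\operatorname{tr}e^{B-h(t)\Sigma}.$$

Let $\Pi$ project onto the top $k$ eigenvectors of $\Sigma$, and take $B=h(t)\Sigma-\Pi$. Convexity of the trace exponential gives $\operatorname{tr}e^{B-tH}\ge\operatorname{tr}\big(e^{-tH}(I_r+B)\big)$. Therefore
$$h(t)\,\mathbb E\operatorname{tr}(\Sigma e^{-tH})+\mathbb E\operatorname{tr}\big((I_r-\Pi)e^{-tH}\big)\le\operatorname{tr}e^{-\Pi}=\frac ke+r-k.$$
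Since $e^{-tH}\succeq I_r-tH$ and $\mathbb EH=\Sigma$,
$$h(t)\,\mathbb E\operatorname{tr}(\Sigma e^{-tH})\le\frac ke+t\sum_{l>k}\lambda_l(\Sigma).\tag{3.15}$$

*3. Integration.* Put $w(t)=(e^{-t}-e^{-\rho t})/h(t)$. Then $0\le w(t)\le\rho e^{-t}$, so $\int_0^\infty tw(t)\,dt\le\rho$. Expanding $1/h(t)$ as a geometric series,
$$\int_0^\infty w(t)\,dt=\sum_{l\ge0}\Big(\frac\rho{1+l\rho}-\frac1{l+1}\Big)=\rho-\sum_{l\ge1}\frac1{l(1+l\rho)}\le\rho-\frac1\rho.$$
Substituting (3.14) and (3.15) into (3.13) proves the lemma. ∎

## 4. Conclusion

We determined the asymptotic minimax risk of completing a bounded low-rank matrix in two regimes. When the noise level is at least the entry bound, the risk is given by the parameter count, even though the class contains coherent and barely detectable matrices. At low noise, the risk comes from blocks that are never sampled, and its constant is $1/e$. Both values are the same for Gaussian noise, for noise with two moments, and for unknown variance.

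Three questions remain open. For $0<\sigma<a$ and comparable dimensions, we have located the risk only within a factor of two. We do not know whether $\Psi_r=r\Psi_1$ at every noise level. Finally, we have not shown that the exact constants can be attained in polynomial time, as they can be by singular value shrinkage in Gaussian denoising [9, 10].
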